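# A Short Proof of Global Convergence of the Semismooth Newton Method for Two-Dimensional Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** *This paper concerns the semismooth Newton method, in the form of the primal-dual active set algorithm (PDASA), for quadratic problems with a symmetric positive definite matrix and upper bounds. We give a short, direct proof of the known theorem that the method converges globally in dimension two. Writing the Newton system once with the matrix and once with its inverse shows that one index is settled after the first iteration and the other after the second. The third iterate is therefore the solution, and this count is sharp. The proof needs no auxiliary lemma and no analysis of cycles. As a supplement, we give a brief derivation of a known necessary condition for cycles and show that in dimension three only the two previously observed cycle types occur.*

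**Keywords:** semismooth Newton method, primal-dual active set method, global convergence, finite termination

## 1 Introduction

Quadratic problems with bounds are a basic application of Newton methods for nonsmooth equations. We study

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \tfrac12(x,Ax)-(b,x)\qquad\text{subject to}\quad x\le u, \tag{QP}$$

where $A=(a_{ij})\in\mathbb R^{n\times n}$ is symmetric and positive definite, $b,u\in\mathbb R^n$, and $(\cdot,\cdot)$ is the Euclidean inner product. The minimizer $x^*$ and its multiplier $\mu^*$ form the unique solution of

$$Ax+\mu=b,\qquad x\le u,\qquad \mu\ge0,\qquad (\mu,u-x)=0. \tag{1.1}$$

For any $c>0$, the last three conditions amount to $\mu=\max(0,\mu+c(x-u))$. The semismooth Newton method for the resulting equations coincides with the PDASA [5].

Rickmann, Herberg and Herzog [7, Theorem 4.3] prove that for $n=2$ the PDASA converges from every initial guess. Their proof and two earlier ones all proceed by excluding cycles. In [7], eleven candidate cycles are eliminated by three transition rules and two further computations, and M-matrices are left to a separate convergence theorem. Ben Gharbia and Gilbert [2] had obtained the result for P-matrices. As explained in [7, Section 4.2], they combine the absence of 2-cycles with a necessary condition for 3-cycles. The shortest earlier proof known to us is that of Armijo, Bello-Cruz and Haeser [1, Theorem 2.2], for a piecewise linear formulation. It excludes 4-cycles by the existence of a solution, 3-cycles by a case distinction for a quadratic form, and 2-cycles by a separate theorem.

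The proof given here reads the next active set directly from two fixed vectors. It uses no result on cycles or M-matrices, and it does not need the existence of a solution. It also yields the sharp iteration count.

Its ingredients have precedents. The fact that a P-matrix cannot reverse all signs of a nonzero vector is due to Fiedler and Pták [3]. Settling one index after another is the strategy of Radons and Rump [6, Theorem 5.1], under norm restrictions on an absolute value equation. For generic data, the presence of an index that is unaffected by the other corresponds to a known property of two-dimensional unique sink orientations [8, 9]; see [4, Section 2]. Our contribution is the direct derivation, which needs none of this theory and includes degenerate data.

Section 2 states the algorithm, and Section 3.1 contains the whole proof. Sections 3.2 and 3.3 are supplementary. They reprove the cycle condition [7, Theorem 4.6] and answer two questions that [7, Section 4.3] leaves open for $n=3$.

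## 2 Semismooth Newton Method

We use the iteration of [7, Algorithm 2], including its convention that ties count as inactive.

**Algorithm 1** (PDASA). Given $c>0$ and $x^{(0)},\mu^{(0)}\in\mathbb R^n$, repeat for $k=0,1,2,\dots$:

1. Form the active set $\mathscr A^{(k)}=\{i \mid \mu_i^{(k)}+c\,(x_i^{(k)}-u_i)>0\}$ and its complement $\mathscr I^{(k)}$.
2. Let $(x^{(k+1)},\mu^{(k+1)})$ be the solution $(x,\mu)$ of
$$Ax+\mu=b,\qquad x=u\ \text{ on }\mathscr A^{(k)},\qquad \mu=0\ \text{ on }\mathscr I^{(k)}. \tag{2.1}$$

System (2.1) has a unique solution because the principal submatrices of $A$ are nonsingular.

The usual stopping test is $\mathscr A^{(k+1)}=\mathscr A^{(k)}$. When it holds, the solution of (2.1) satisfies $\mu>0$ on $\mathscr A^{(k)}$ and $x\le u$ on $\mathscr I^{(k)}$. It therefore solves (1.1), and all later iterates are equal to it.

## 3 Convergence and Cycle Analysis

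### 3.1 Two-Dimensional Case

We first observe that three iterations may be needed.

**Example 3.1.** *Take the data of [7, Example 4.2],*

$$A=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad b=\begin{pmatrix}-1\\-1\end{pmatrix},\qquad u=\begin{pmatrix}0\\0\end{pmatrix}.$$

*The following run first reaches $x^*=(-1,0)$ at $k=3$. Index 1 keeps its status from $k=1$ on, and index 2 from $k=2$ on.*

| $k$ | $x^{(k)}$ | $\mu^{(k)}$ | $\mathscr A^{(k)}$ |
|---|---|---|---|
| 0 | $(0,0)$ | $(1,1)$ | $\{1,2\}$ |
| 1 | $(0,0)$ | $(-1,-1)$ | $\emptyset$ |
| 2 | $(-3,1)$ | $(0,0)$ | $\{2\}$ |
| 3 | $(-1,0)$ | $(0,1)$ | $\{2\}$ |

**Theorem 3.2.** *Let $A\in\mathbb R^{2\times2}$ be symmetric and positive definite, $b,u\in\mathbb R^2$ and $c>0$. For every initial guess $(x^{(0)},\mu^{(0)})$, the PDASA satisfies $(x^{(k)},\mu^{(k)})=(x^*,\mu^*)$ for all $k\ge3$.*

*Proof.* Put $r=b-Au$ and $p=A^{-1}r$. Fix $k\ge0$ and write $y=x^{(k+1)}-u$ and $\mu=\mu^{(k+1)}$. The first equation of (2.1) has the two equivalent forms

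$$Ay+\mu=r,\qquad y+A^{-1}\mu=p. \tag{3.1}$$

Let $\{i,j\}=\{1,2\}$. We have $y_j=0$ if $j\in\mathscr A^{(k)}$, and $\mu_j=0$ otherwise. Row $i$ of (3.1) thus gives

$$\begin{aligned}a_{ii}\,y_i+\mu_i&=r_i&&\text{if } j\in\mathscr A^{(k)},\\ y_i+(A^{-1})_{ii}\,\mu_i&=p_i&&\text{if } j\notin\mathscr A^{(k)}.\end{aligned}$$

The coefficients on the left are positive, and one of $y_i,\mu_i$ is zero. Hence each left-hand side has the sign of $\mu_i+cy_i$, and

$$i\in\mathscr A^{(k+1)}\iff\begin{cases}r_i>0&\text{if } j\in\mathscr A^{(k)},\\ p_i>0&\text{if } j\notin\mathscr A^{(k)}.\end{cases} \tag{3.2}$$

Now either $p=r=0$ or $p_1r_1+p_2r_2=(p,Ap)>0$. In both cases there is an index $i$ with $\operatorname{sgn}p_i=\operatorname{sgn}r_i$. By (3.2), this index has the same status, active or inactive, for all $k\ge1$. By (3.2) with $i$ and $j$ interchanged, the other index then has the same status for all $k\ge2$. So $\mathscr A^{(3)}=\mathscr A^{(2)}$, which is the stopping test. □

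**Remark 3.3.** The proof extends in two directions.

(*i*) Let $A$ be any $2\times2$ P-matrix, that is, a possibly nonsymmetric matrix with positive principal minors. Then $a_{ii}>0$ and $(A^{-1})_{ii}=a_{jj}/\det A>0$. By [3], for every $p\ne0$ there is an index $i$ with $p_i(Ap)_i>0$. Hence the third iterate solves (1.1) for the matrix class of [2] as well.

(*ii*) If $u_j=\infty$ is allowed, then $j$ is never active. The second case of (3.2), with $p_i=(A^{-1}b)_i-u_i$, then applies at every step, and $\mathscr A^{(2)}=\mathscr A^{(1)}$.

### 3.2 Abstract Cycle Analysis

Let $n$ be arbitrary. For $S\subseteq\{1,\dots,n\}$, let $T(S)$ be the active set produced by one iteration from the active set $S$. A *cycle of length $m\ge2$* consists of distinct sets $\mathscr A^{(1)},\dots,\mathscr A^{(m)}$ with $T(\mathscr A^{(k)})=\mathscr A^{(k+1)}$, where $k$ is read modulo $m$. This is equivalent to a cycle of $m$ distinct iterates. We write $\triangle$ for the symmetric difference.

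For generic data, the next lemma is the known unique sink property [8], in the form given by Szabó and Welzl [9]. We include a proof for all data. It uses the same quadratic form as [1, 7].

**Lemma 3.4.** *Let $A$ be symmetric and positive definite. If $S\ne S'$, then some index of $S\triangle S'$ does not belong to $T(S)\triangle T(S')$.*

*Proof.* Let $(x,\mu)$ and $(x',\mu')$ solve (2.1) for $S$ and $S'$. If $x=x'$, then $\mu=\mu'$ and $T(S)=T(S')$, so any index of $S\triangle S'$ will do. Otherwise

$$(x-x',\mu-\mu')=-(x-x',A(x-x'))<0,$$

so $(x_i-x_i')(\mu_i-\mu_i')<0$ for some $i$. The first factor vanishes on $S\cap S'$, and the second vanishes outside $S\cup S'$. Thus $i\in S\triangle S'$, say $i\in S\setminus S'$, and the inequality becomes $\mu_i\,(x_i'-u_i)>0$. Here $i\in T(S)$ means $\mu_i>0$, and $i\in T(S')$ means $x_i'-u_i>0$. So $i$ lies in both of these sets or in neither. □

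The first part of the following theorem is the condition of [7, Theorem 4.6].

**Theorem 3.5.** *Let $A\in\mathbb R^{n\times n}$ be symmetric and positive definite. Every cycle of length $m\ge2$ has the following properties.*

(*i*) *For each $k$,*
$$\big(\mathscr A^{(k-1)}\cap\mathscr I^{(k)}\cap\mathscr I^{(k+1)}\big)\cup\big(\mathscr I^{(k-1)}\cap\mathscr A^{(k)}\cap\mathscr A^{(k+1)}\big)\neq\emptyset.$$

(*ii*) $3\le m\le2^{n-1}-1$.

*Proof.* Part (*i*) is Lemma 3.4 for $S=\mathscr A^{(k-1)}$ and $S'=\mathscr A^{(k)}$. It implies $\mathscr A^{(k-1)}\ne\mathscr A^{(k+1)}$, so $m\ge3$.

By Lemma 3.4, $T(S)\triangle T(S')$ is never all of $\{1,\dots,n\}$. The image of $T$ therefore contains no two complementary sets, so it has at most $2^{n-1}$ elements. It contains the $m$ sets of the cycle. It also contains $S^*=\{i\mid\mu_i^*>0\}$, since $(x^*,\mu^*)$ solves (2.1) for $S^*$ and has active set $S^*$. As a fixed point of $T$, this set is not on the cycle. Hence $m+1\le2^{n-1}$. □

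Both proofs remain valid with infinite bounds if $T$ is restricted to sets of indices whose bounds are finite.

### 3.3 Three-Dimensional Case

For $n=3$, two types of cycles are exhibited in [7, Examples 4.8 and 4.9]. That paper leaves open whether there are cycles of length 4 to 7, and whether there is a cycle through the three singletons. Both answers are negative. The monotone quantity in the proof below appears, in squared form and for generic data, in the proof of [4, Lemma 13].

**Theorem 3.6.** *Let $A\in\mathbb R^{3\times3}$ be symmetric and positive definite, and let $b,u\in\mathbb R^3$. Up to a permutation of the indices, every cycle of the PDASA is*

$$\{1,2\}\to\{1,3\}\to\emptyset\to\{1,2\}\qquad\text{or}\qquad\{3\}\to\{2\}\to\{1,2,3\}\to\{3\}.$$

*Proof.* By Theorem 3.5 (*ii*), the length is 3. Put $D_k=\mathscr A^{(k)}\triangle\mathscr A^{(k+1)}$. An index changes status an even number of times along the cycle, so it lies in none or exactly two of $D_1,D_2,D_3$. For each $k$, Theorem 3.5 (*i*) provides an index in $D_{k-1}\setminus D_k$, which must lie in precisely the two sets other than $D_k$. These three indices are distinct, so each $D_k$ has two elements.

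The three active sets therefore have cardinalities of equal parity. If one of them is $\emptyset$ or $\{1,2,3\}$, the cycle has a stated form. Two cases remain. For these we use (3.1), which holds for every $n$, and write $B=A^{-1}$.

1. *All inactive sets are singletons.* Consider a step from $\mathscr I^{(k)}=\{i\}$ to $\mathscr I^{(k+1)}=\{j\}$. The first equation of (3.1) gives $y_i=r_i/a_{ii}>0$ and $\mu_j=r_j-a_{ji}r_i/a_{ii}\le0$. Since $a_{ji}<\sqrt{a_{ii}a_{jj}}$, we obtain
$$r_j/\sqrt{a_{jj}}<r_i/\sqrt{a_{ii}}.$$

2. *All active sets are singletons.* Consider a step from $\mathscr A^{(k)}=\{i\}$ to $\mathscr A^{(k+1)}=\{j\}$. The second equation of (3.1) gives $\mu_i=p_i/B_{ii}\le0$ and $y_j=p_j-B_{ji}p_i/B_{ii}>0$. Since $B_{ji}<\sqrt{B_{ii}B_{jj}}$, we obtain
$$p_j/\sqrt{B_{jj}}>p_i/\sqrt{B_{ii}}.$$

In each case a real quantity is strictly monotone along a closed cycle, which is impossible. □

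## 4 Conclusion

For quadratic problems with a symmetric positive definite matrix and upper bounds, global convergence of the PDASA in dimension two follows from the update rule (3.2) and the inequality $(p,Ap)>0$ for $p\ne0$. At most three iterations are needed, and this bound is attained. In dimension three, the two cycle types found in [7] are the only ones. For $n\ge4$, Theorem 3.5 bounds the cycle length by $2^{n-1}-1$. It does not decide whether the bound $m\le n$, suggested by the experiments in [7], holds in those dimensions.
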